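# Size-free Sample Complexity Bounds for Compositionally Sparse Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of functions assembled, along an unknown directed acyclic graph, from unknown Lipschitz functions of at most $k$ variables. We bound it in terms of $k$ and a Lipschitz path norm $B$, whatever the size and depth of the graph. On $[-1,1]^d$, accuracy $\epsilon$ is reached with
$$\big(\log d+(CB/\epsilon)^k\big)\cdot(kB/\epsilon)^{O(\log(B/\epsilon))}$$
samples. Earlier bounds for general multivariate constituents grow with the number of constituents or exponentially with the depth.

We also show that a quasi-polynomial factor is unavoidable. For $k\ge B/\epsilon$, our upper and lower bounds on the fat-shattering dimension have the same form and differ only in their absolute constants. For fixed $k$, $B$ and $\epsilon$, the class is agnostically learnable in time polynomial in $d$.

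## 1 Introduction

A common explanation of learning in high dimension is that natural targets are compositional: they are built in stages from functions of a few variables. Such targets can be approximated and estimated at rates whose exponent depends on the fan-in of the stages rather than on the input dimension (Mhaskar et al., 2017; Schmidt-Hieber, 2020; Kohler and Langer, 2021).

These guarantees treat the graph as fixed, and their constants grow with it. They give no information when there are more constituents than samples.

For neural networks, the usual remedy is to replace size by a norm. Neyshabur et al. (2015) introduced the path norm for this purpose and raised the problem of controlling capacity independently of depth. The resulting theory rests on the contraction inequality, which removes a Lipschitz function of *one* variable at no cost. Removing a function of several variables costs a constant factor, and these factors multiply from layer to layer.

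This leaves two questions. **(a)** *Do fan-in and a norm suffice to bound the sample complexity of compositional functions, with no restriction on the graph?* **(b)** *By how much can multivariate constituents amplify the complexity of their inputs?* We answer the first affirmatively. For the second, we give upper and lower bounds that match when the fan-in is large.

### 1.1 Related Work

**Compositional function classes.** Mhaskar et al. (2017) approximate compositional functions with a number of neurons proportional to the number of constituents. Schmidt-Hieber (2020) and Kohler and Langer (2021) prove regression rates for a fixed compositional structure. Huang et al. (2026) study norm-constrained networks as estimators of such targets. The approximation theorem for Kolmogorov–Arnold networks (Liu et al., 2024) also has a constant that depends on the representation. Our bounds hold for the union over all graphs.

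**Norm-based bounds.** For ReLU networks of depth $L$, Neyshabur et al. (2015) proved a path-norm bound with a factor $2^L$. Golowich et al. (2018) reduced this factor to $\sqrt L$, and Gonon et al. (2024) covered general graphs with max-pooling. Nakhleh and Nowak (2026) obtain $\sqrt L$, up to logarithms, for other scalar activations. Size-independent bounds under Frobenius-norm constraints appear in Golowich et al. (2018), Sellke (2023) and Shamir (2026). Zhang and Zhou (2024) treat learned univariate functions. None of these results covers arbitrary multivariate constituents.

**Vector contraction.** Maurer (2016) and Foster and Rakhlin (2019) give contraction inequalities for functions of $k$ variables. In our normalization, each application loses a factor that grows at least like $\sqrt k$.

### 1.2 Contributions

To our knowledge, we give the first sample complexity bound for compositions of arbitrary multivariate Lipschitz functions that is independent of size, depth and graph. The proof inducts on the accuracy instead of the depth, so the loss due to multivariate constituents is paid only $O(\log(B/\epsilon))$ times. A construction based on linear codes shows that it can occur that many times.

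One quantitative point remains open. For fixed $k$ and $\epsilon\to0$, our lower bound is polynomial in $1/\epsilon$, while our upper bound is quasi-polynomial.

## 2 Problem Setup

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$. Let $\ell:[-1,1]\times\mathcal Y\to[0,1]$ be a loss that is 1-Lipschitz in its first argument. We write $\mathrm{err}_P(f)$ for the expected loss and $\mathrm{err}_S(f)$ for the average loss on an i.i.d. sample $S$ of size $m$. We make the usual measurability assumptions.

The letters $c,C$ denote positive absolute constants. The $\xi_i$ are independent uniform signs, and $\mathrm{clip}_a$ is the projection onto $[-a,a]$.

### 2.1 Complexity Measures

**Definition 2.1 (Fat-shattering dimension).** A class $\mathcal F$ *$\epsilon$-shatters* $x_1,\dots,x_n$ if there is $z\in\mathbb R^n$ such that, for every $\sigma\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-z_i)\ge\epsilon$ for all $i$. The largest such $n$ is $\mathrm{fat}_\epsilon(\mathcal F)$.

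We use the contraction inequality with an offset (Meir and Zhang, 2003). Let $y_1,\dots,y_n$ be bounded functions on a set, let $o$ be a function on it that is bounded above, and let each $\chi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then
$$\mathbb E\sup_a\Big[o(a)+\sum_i\xi_i\chi_i(y_i(a))\Big]\le\mathbb E\sup_a\Big[o(a)+\sum_i\xi_iy_i(a)\Big].\tag{1}$$

**Lemma 2.2.** Let $\mathcal F$ be a class of $[-1,1]$-valued functions and let $\epsilon,\delta\in(0,1)$. If
$$m\ge C\epsilon^{-2}\big(\mathrm{fat}_{c\epsilon}(\mathcal F)\log(2/\epsilon)+\log(2/\delta)\big),$$
then with probability at least $1-\delta$ we have $|\mathrm{err}_P(f)-\mathrm{err}_S(f)|\le\epsilon$ for all $f\in\mathcal F$.

*Proof.* By Mendelson and Vershynin (2003, Theorem 1), $\mathcal F$ has an $\epsilon/8$-cover of log-cardinality at most $C\,\mathrm{fat}_{c\epsilon}(\mathcal F)\log(2/\epsilon)$ in $L_2$ of any probability measure. Massart's finite class lemma then bounds the Rademacher complexity of $\mathcal F$ by $\epsilon/4$. The claim follows from (1), symmetrization and the bounded differences inequality. ∎

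### 2.2 Compositional Functions

**Inputs.** We fix a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$ and a number $D\ge1$ such that
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\xi_ig(x_i)\Big|\le\sqrt{Dn}\qquad\text{for all }n\text{ and all }x_1,\dots,x_n.\tag{2}$$
For the coordinates of $[-1,1]^d$ we may take $D=2\log(2d)$. For linear functionals of norm at most one on a Euclidean unit ball we may take $D=1$.

**Circuits.** A circuit of fan-in $k$ is a finite directed acyclic graph with a designated output node. Each source computes a member of $\mathcal G$. Every other node $v$ applies an arbitrary real-valued *gate* $\phi_v$ to the values of its at most $k$ predecessors. Each edge $j\to v$ carries a constant $\alpha_{jv}>0$ such that
$$|\phi_v(u)-\phi_v(u')|\le\sum_{j\to v}\alpha_{jv}|u_j-u_j'|.$$
Biases and intermediate values are unrestricted.

**Path norm.** Put $\pi(v)=1$ at the sources and $\pi(v)=\sum_{j\to v}\alpha_{jv}\pi(j)$ elsewhere. The *path norm* is the value of $\pi$ at the output. It equals the sum, over source-to-output paths, of the product of the constants along the path.

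**Classes of interest.** For $k\ge2$ and $B\ge1$, let $\mathcal F_{k,B}$ consist of all functions $\mathcal X\to[-1,1]$ computed by a circuit of fan-in $k$ and path norm at most $B$.

A weighted sum of any length is a chain of binary sums with the same path norm. Fan-in two therefore already covers fully connected, residual and Kolmogorov–Arnold networks of any width, with or without max-pooling.

## 3 Theoretical Results

Throughout this section, $0<\epsilon\le1/2$ and $\Lambda=B/\epsilon$. All proofs are in Appendix A.

**Proposition 3.1.** For every input class satisfying (2),
$$\mathrm{fat}_\epsilon(\mathcal F_{k,B})\le\big(D+(505\Lambda)^k\big)\,(k\Lambda)^{C\log\Lambda}.$$

Together with Lemma 2.2, this answers question (a).

**Theorem 3.2.** Let $P$ be any distribution, and suppose that
$$m\ge\big(D+(C\Lambda)^k\big)(k\Lambda)^{C\log\Lambda}+C\epsilon^{-2}\log(2/\delta).$$
Then, with probability at least $1-\delta$, every $f\in\mathcal F_{k,B}$ satisfies $|\mathrm{err}_P(f)-\mathrm{err}_S(f)|\le\epsilon$.

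The term $(C\Lambda)^k$ is the cost of learning a single gate. The next result shows that this term is necessary, and that $D$ must be multiplied by a quasi-polynomial factor.

**Theorem 3.3.** Let $\mathcal G$ be the coordinates of $[-1,1]^d$.

1. If $d\ge k$, then $\mathrm{fat}_\epsilon(\mathcal F_{k,B})\ge(\Lambda/2e)^k$.
2. Let $L=\lfloor\log_8\Lambda\rfloor$. If $k\ge24$ and $d\ge\max(4,kL)$, then
$$\mathrm{fat}_\epsilon(\mathcal F_{k,B})\ge\lfloor\log_2(d/2)\rfloor\cdot\lfloor k/12\rfloor^{L}.$$

**Corollary 3.4 (Large fan-in).** For coordinate inputs with $8\le\Lambda\le k$, $k\ge24$ and $d\ge k\log\Lambda$,
$$c\big[(c\Lambda)^k+k^{c\log\Lambda}\log d\big]\le\mathrm{fat}_\epsilon(\mathcal F_{k,B})\le(C\Lambda)^k+k^{C\log\Lambda}\log d.$$

Size and depth can also be removed from the running time.

**Proposition 3.5.** Fix $k,B,\epsilon$, and take coordinate inputs. There is an algorithm that uses $O(\log(2d/\delta))$ samples and $(2d)^{O(1)}\log(2/\delta)$ arithmetic operations and loss evaluations. With probability at least $1-\delta$, it returns $h$ with
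$$\mathrm{err}_P(h)\le\inf_{f\in\mathcal F_{k,B}}\mathrm{err}_P(f)+\epsilon.$$

The implied constants here depend only on $k,B,\epsilon$, but they are very large.

**Comparison with bounds for a fixed graph.** Consider a binary tree over $d$ coordinates in which every edge has constant $1/2$. Its path norm is one, and it contains $d-1$ unknown bivariate functions. Covering these functions separately gives a sample size at least linear in $d$. Theorem 3.2 gives $O_\epsilon(\log d)$, even when the tree is unknown.

**Comparison with the bound of Maurer (2016).** A gate with $k$ constants equal to $1/k$ is $k^{-1/2}$-Lipschitz in the Euclidean norm. Vector contraction therefore bounds the Rademacher complexity of $L$ layers of *known* gates of this kind by $(2k)^{L/2}\sqrt{D/m}$.

The circuits in Theorem 3.3(2) use known gates and have Rademacher complexity at least $c\,(ck)^{L/2}\sqrt{D/m}$ on the shattered points. For large $k$, exponential growth in depth is thus unavoidable in any bound proportional to $\sqrt{D/m}$. Proposition 3.1 shows that at a fixed accuracy this growth stops.

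**Comparison with products of Lipschitz constants.** The path norm cannot be replaced by the product of the layers' Lipschitz constants in the sup norm. Minimum, maximum and negation all have constant one in that norm. They generate every Boolean function on $\{\pm1\}^d$.

### 3.1 Proof Sketch

Call $\phi:\mathbb R^k\to\mathbb R$ a *unit gate with weights $w$* if $w$ is a probability vector and
$$|\phi(u)-\phi(u')|\le\sum_jw_j|u_j-u'_j|.$$
After unfolding and rescaling, every circuit is a tree of unit gates. We use the following dichotomy twice: on any box, a unit gate either shrinks the range of its inputs or is close to a signed average of them.

The range can shrink by only a bounded amount in total. This gives a normal form in which a random path meets $O(k/\eta)$ nonlinear gates on average, where $\eta$ is the accuracy.

We then apply the dichotomy locally. Suppose that the inputs of a gate are already known to within $\Gamma$. The gate can then be replaced by an average of functions of one variable, in a way that preserves an error bound *smaller* than $\Gamma$.

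**Lemma 3.6 (Replacement Lemma).** Let $\phi$ be a unit gate with weights $w$, let $z\in\mathbb R^k$, and let $\Gamma>0$. There are a value $\mu$ of $\phi$ and signs $s_1,\dots,s_k$, depending only on $\phi,z,\Gamma$, such that
$$\Big|\phi(u)-\sum_jw_j\big(\mu+s_j\,\mathrm{clip}_{\Gamma/6}(y_j-z_j)\big)\Big|\le\tfrac56\Gamma$$
whenever $\|u-z\|_\infty\le\Gamma$ and $\|u-y\|_\infty\le\frac56\Gamma$.

The bound $\frac56\Gamma$ is the same in the hypothesis and the conclusion, so the replacement can be made at every gate of an arbitrarily deep circuit. We take the vectors $z$ from a $\Gamma$-cover of the class itself. The new circuit has only scalar nonlinearities, so it can be peeled using (1). This gives a cover of radius $0.95\,\Gamma$, and we iterate.

The peeling step adapts the argument of Golowich et al. (2018) and its version for sparse graphs by Galanti et al. (2023), who account for the choice of predecessor at each step by a union bound. Nakhleh and Nowak (2026) take such a union over finitely many activations. Here the union also ranges over the centers of the cover.

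## 4 Conclusions

Bounded fan-in and bounded path norm make compositional functions learnable, regardless of how many constituents they have or how these are connected. Multivariate constituents amplify the complexity of the inputs by at most a quasi-polynomial factor, and for large fan-in such a factor is attained.

For fixed $k$, $B$ and $d\ge k$, the fat-shattering dimension lies between $\Omega(\epsilon^{-k})$ and $\epsilon^{-k-O(\log(1/\epsilon))}$. We do not know whether it is polynomial in $1/\epsilon$.

## A Proofs

Let $\mathcal C$ be the class of functions $\mathcal X\to[-1,1]$ computed by finite trees of unit gates with leaves in $\mathcal G$.

Given a circuit, unfold it into a tree and divide the value at each node $v$ by $\pi(v)$. The gate at $v$ becomes a unit gate with weights $\alpha_{jv}\pi(j)/\pi(v)$, padded with inputs of weight zero if necessary. Multiplication by a number in $[0,1]$ is also a unit gate. Hence
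$$f\in\mathcal F_{k,B}\ \Longrightarrow\ f/B\in\mathcal C.\tag{3}$$
When a node $v$ is understood, the index $j$ ranges over its $k$ children.

### A.1 Gates on a Box

**Lemma A.1.** Let $\phi$ be a unit gate with weights $w$. Let $Q=\prod_j[-\rho_j,\rho_j]$, write $\phi(Q)=[\mu-h,\mu+h]$, and put $\Delta=\sum_jw_j\rho_j-h$. Then $\Delta\ge0$. Moreover, there are signs $s_j$, depending only on $\phi$ and $Q$, such that
$$\Big|\phi(u)-\mu-\sum_jw_js_ju_j\Big|\le3\Delta\qquad\text{for all }u\in Q.$$

*Proof.* Assume $\mu=0$. Write $\|u\|=\sum_jw_j|u_j|$ and $\bar\rho=\sum_jw_j\rho_j$. Choose $u^\pm\in Q$ with $\phi(u^\pm)=\pm h$. Then $2h\le\|u^+-u^-\|\le2\bar\rho$, so $\Delta\ge0$.

Let $s_j$ be the sign of $u_j^+-u_j^-$, with $s_j=1$ in case of a tie. Let $p$ be the corner $(s_j\rho_j)_j$. Then
$$\|p-u^+\|+\|p+u^-\|=2\bar\rho-\|u^+-u^-\|\le2\Delta.$$
For $u\in Q$, put $t=\sum_jw_js_ju_j$, so that $\|p\pm u\|=\bar\rho\pm t$. The Lipschitz condition gives
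$$\phi(u)\ge h-\|p-u\|-\|p-u^+\|\ge t-3\Delta,$$
$$\phi(u)\le-h+\|p+u\|+\|p+u^-\|\le t+3\Delta.\qquad∎$$

**Proof of Lemma 3.6.** By translating and scaling, assume $z=0$ and $\Gamma=6$. Thus $|u_j|\le6$ and $|u_j-y_j|\le5$. Take $\mu,s,\Delta$ from Lemma A.1 for the box $[-4,4]^k$. After subtracting $\mu$ and reflecting coordinates, assume $\mu=0$ and $s_j=1$ for all $j$.

Put $u'_j=\mathrm{clip}_4(u_j)$, and let $W$ be the total weight of the indices with $u_j<-4$. The definition of $\Delta$ and Lemma A.1 give, respectively,
$$\phi(u')\le4-\Delta,\qquad\phi(u')\le4-8W+3\Delta.$$
Averaging these with weights $3/4$ and $1/4$ yields $\phi(u')\le4-2W$. Therefore
$$\phi(u)\le\phi(u')+2W+\sum_jw_j(u_j-4)_+\le\sum_jw_j\max(4,u_j).$$

Now $\mathrm{clip}_1(y_j)\ge-1$ and $\mathrm{clip}_1(y_j)\ge\min(1,y_j)\ge u_j-5$. Hence $\max(4,u_j)\le5+\mathrm{clip}_1(y_j)$, which proves the upper bound.

The function $u\mapsto-\phi(-u)$ satisfies the same two inequalities on the box. Applying the argument to it, at $-u$ and $-y$, gives the lower bound. ∎

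### A.2 A Normal Form

Let $1/\eta\ge2$ be an integer, and put
$$K=3k/\eta,\qquad\tau=\eta^3/(15k^2).$$
Consider all tables on the grid $(\eta\mathbb Z\cap[-2,2])^k$ with values in $\tau\mathbb Z\cap[-6,6]$. Let $\mathcal A$ be the set of their piecewise multilinear interpolants, extended to $\mathbb R^k$ by clipping the arguments. Then
$$\log|\mathcal A|\le(5/\eta)^k\log(181k^2/\eta^3).\tag{4}$$

**Lemma A.2.** For every $f\in\mathcal C$ there is a finite tree with functions $g_v$ at its nodes, and with members of $\mathcal G$ at its leaves, such that the following hold.

1. At every internal node,
$$g_v=\sum_jb_jg_j+\lambda_v\,\theta_v(g_1,\dots,g_k),\qquad\lambda_v=\sum_ja_j.$$
Here $a_j\ge0$, and the numbers $w_j=|b_j|+a_j$ sum to one. If $\lambda_v>0$, then $\theta_v\in\mathcal A$ is a unit gate with weights $a_j/\lambda_v$. If $\lambda_v=0$, the last term is absent.
2. Define $\kappa_v=0$ at the leaves and $\kappa_v=\lambda_v+\sum_jw_j\kappa_j$ elsewhere. Then $\kappa_v\le K$ at every node.
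3. Every $g_v$ is uniformly within $2\eta$ of a member of $\mathcal C$. Also, $\|f-c_0-g_{\rm root}\|_\infty\le2\eta$ for some constant $c_0\in[-2,2]$.

*Proof.* **Centering.** Take a tree of unit gates for $f$. Define intervals $I_v=[-1,1]$ at the leaves and $I_v=\phi_v(\prod_jI_j)$ elsewhere. Let $\rho_v$ be the half-length of $I_v$. By Lemma A.1,
$$\Delta_v:=\sum_jw_j\rho_j-\rho_v\ge0,$$
and so $\rho_v\le1$ and $\Delta_v\le1$.

Subtract from each node the midpoint of its interval, and compensate in the gate of its parent. The resulting node functions $f_v$ take values in $[-\rho_v,\rho_v]$ and belong to $\mathcal C$. Moreover, $f=c_0+f_{\rm root}$ with $|c_0|\le2$.

On the box $\prod_j[-\rho_j,\rho_j]$, Lemma A.1 gives
$$\phi_v(u)=\sum_jw_js_ju_j+\psi_v(u),\qquad|\psi_v|\le3\Delta_v.$$
Extend $\psi_v$ to $\mathbb R^k$ by projecting its argument onto the box, and redefine $\phi_v$ by this formula. No $f_v$ changes. The new $\phi_v$ is a unit gate with the same weights, because its slope in $u_j$ outside $[-\rho_j,\rho_j]$ is $w_js_j$.

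**Splitting.** Put
$$a_j=\min(w_j,3\Delta_v/\eta),\qquad b_j=(w_j-a_j)s_j.$$
Then $\min(1,3\Delta_v/\eta)\le\lambda_v\le K\Delta_v$. By induction, $\kappa_v\le K(1-\rho_v)$, which proves item 2.

If $\lambda_v=0$, then $\psi_v=0$. Otherwise, define on the grid
$$\theta^0(p)=\lambda_v^{-1}\Big(\sum_ja_js_jp_j+\psi_v(p)\Big).$$
Thus $\phi_v(p)=\sum_jb_jp_j+\lambda_v\theta^0(p)$, and $|\theta^0|\le2+3\Delta_v/\lambda_v\le5$.

Consider a difference quotient of $\psi_v$ between grid neighbors in direction $j$, multiplied by $s_j$. It lies in $[-2w_j,0]$, because $\phi_v$ is a unit gate. Its absolute value is also at most $6\Delta_v/\eta$. It therefore lies in $[-2a_j,0]$. It follows that $\theta^0$ is Lipschitz on the grid with weights $\omega_j=a_j/\lambda_v$.

**Discretizing.** Let $\lfloor\cdot\rfloor_\tau$ denote rounding down to $\tau\mathbb Z$. With $q$ ranging over the grid, put
$$\theta_v(p)=\min_q\Big[\lfloor\theta^0(q)\rfloor_\tau+\sum_j\lfloor\omega_j\eta\rfloor_\tau\frac{|p_j-q_j|}{\eta}\Big].$$
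This table has values in $\tau\mathbb Z$, is Lipschitz with weights $\omega$, and satisfies
$$0\le\theta^0-\theta_v\le\tau(1+4k/\eta)\le\eta/K.$$
The partial derivatives of its interpolant are averages of its difference quotients. The interpolant is therefore a unit gate in $\mathcal A$ with weights $\omega$. Define $g_v$ by item 1.

**The error.** We show by induction that $|g_v-f_v|\le\eta+\eta\kappa_v/K$. This implies item 3.

Fix $x$. By the induction hypothesis, $g_j(x)\in[-2,2]$. Round each $g_j(x)$ independently to an endpoint $Z_j$ of its grid cell, in such a way that $\mathbb EZ_j=g_j(x)$.

If $f_j(x)$ lies in that cell, then $|Z_j-f_j(x)|\le\eta$. Otherwise $Z_j-f_j(x)$ has constant sign. In both cases,
$$\mathbb E|Z_j-f_j(x)|\le\max\big(\eta,|g_j(x)-f_j(x)|\big)\le\eta+\eta\kappa_j/K.$$
Multilinear interpolation is expectation over this rounding. Hence $|g_v(x)-\mathbb E\phi_v(Z)|\le\lambda_v\eta/K$, and
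$$|g_v(x)-f_v(x)|\le\lambda_v\eta/K+\sum_jw_j(\eta+\eta\kappa_j/K)=\eta+\eta\kappa_v/K.\qquad∎$$

### A.3 Peeling and Disambiguation

**Lemma A.3.** Let $G=-G\subseteq[-1,1]^n$ be nonempty. Consider $M$ maps $T:\mathbb R^n\to[-7,7]^n$ of the form $(Ty)_i=\chi_i(y_i)$, where the $\chi_i$ are 1-Lipschitz and may depend on $T$.

Let $\mathcal S\subseteq\mathbb R^n\times[0,\infty)$ be the smallest convex set that contains $G\times\{0\}$ and is closed under the operations $(y,\kappa)\mapsto(\pm Ty,\kappa+1)$. Then $\mathcal S$ is invariant under $y\mapsto-y$, and
$$\mathbb E\sup_{(y,\kappa)\in\mathcal S,\ \kappa\le K}\langle\xi,y\rangle\le\mathbb E\sup_{y\in G}\langle\xi,y\rangle+7(K+1)\sqrt{2n\log(2M+1)}.$$

*Proof.* By minimality, $\mathcal S$ is the convex hull of $G\times\{0\}$ and the $2M$ images of $\mathcal S$. This proves the invariance.

Put $\beta_0=7\sqrt{2n\log(2M+1)}$, fix $\beta>\beta_0$, and define
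$$R=\sup_{\mathcal S}[\langle\xi,y\rangle-\beta\kappa],\qquad R_0=\sup_G\langle\xi,y\rangle,\qquad R_{\pm T}=\sup_{\mathcal S}[\pm\langle\xi,Ty\rangle-\beta\kappa].$$
All these quantities are finite, and $R$ is the maximum of $R_0$ and the variables $R_{\pm T}-\beta$. By (1), $\mathbb ER_{\pm T}\le\mathbb ER$.

Flipping one sign changes each of these $2M+1$ variables by at most $14$. After centering, each is therefore sub-Gaussian with variance proxy $49n$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb ER\le\max(\mathbb ER_0,\ \mathbb ER-\beta)+\beta_0.$$
Since $\beta>\beta_0$, this forces $\mathbb ER\le\mathbb ER_0+\beta_0$. The supremum in the statement is at most $R+\beta K$. Let $\beta\downarrow\beta_0$. ∎

A family $H\subseteq\{+,-,*\}^m$ *shatters* $I\subseteq[m]$ if every pattern in $\{+,-\}^I$ is the restriction of a member of $H$. The next lemma is due to Alon et al. (2021). We include their argument to record the dependence on $m/D_0$.

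**Lemma A.4.** Suppose that $H$ shatters no set of size larger than $V$, and let $1\le D_0\le\min(V,m)$. There is a set $\Sigma\subseteq\{+,-\}^m$ with
$$\log|\Sigma|\le2V\log^2(em/D_0)$$
such that every $h\in H$ agrees with some $\sigma\in\Sigma$ wherever $h_i\ne*$.

*Proof.* If $V\ge m$, take all sign vectors. Otherwise, let $\mathrm{sh}(H')$ count the sets shattered by a subfamily $H'$. For a coordinate $i$, let $H'_\pm$ consist of the members of $H'$ with value $\pm$ at $i$. Then
$$\mathrm{sh}(H'_+)+\mathrm{sh}(H'_-)\le\mathrm{sh}(H').$$
Indeed, neither part shatters a set containing $i$. If both parts shatter $I$, then $H'$ shatters $I\cup\{i\}$.

Given $h$, start with $H'=H$ and scan the coordinates in order. At coordinate $i$, guess the sign whose part has the larger value of $\mathrm{sh}$, breaking ties by a fixed rule. If $h_i$ is the opposite sign, correct the guess and replace $H'$ by the part containing $h$. Otherwise, keep both the guess and $H'$.

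Each correction at least halves $\mathrm{sh}(H')$. This number starts at no more than $(em/V)^V$ and remains at least one. So there are at most $t=V\log_2(em/V)$ corrections.

The positions of the corrections determine the output. The number of subsets of $[m]$ of size at most $t$ is at most $(em/V)^t$, since $t\ge V$. The claim follows. ∎

### A.4 Proofs of Proposition 3.1 and Theorem 3.2

Put $\gamma=1/\Lambda$ and $D_0=D+(505/\gamma)^k$. By (3), it suffices to bound the size $m$ of a set $\{x_1,\dots,x_m\}$ that is $\gamma$-shattered by $\mathcal C$. We may assume $m\ge D_0$.

Identify functions with their vectors of values on this set. Let $N(\Gamma)$ be the logarithm of the smallest number of closed sup-norm balls of radius $\Gamma$ in $\mathbb R^m$ that cover $\mathcal C$. Then $N(1)=0$. Shattering gives $N(\Gamma)\ge m\log2$ for $\Gamma<\gamma$.

Fix $\Gamma\in[\gamma,1]$, and let $\mathcal Z$ be the set of centers of an optimal $\Gamma$-cover. Put $\eta=1/\lceil100/\Gamma\rceil$ and $\Gamma'=1.02\,\Gamma$. Note that $\Gamma/101\le\eta\le\Gamma/100$.

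**Step 1: a finite family of scalar maps.** Take a unit gate $\theta\in\mathcal A$ and centers $z^1,\dots,z^k\in\mathcal Z$. For each $i\in[m]$, let $\mu_i$ and $s_{ij}$ be given by Lemma 3.6 for $\theta$, the point $(z^1_i,\dots,z^k_i)$ and the radius $\Gamma'$. These do not depend on the weights of $\theta$. Define
$$(T_jy)_i=\mu_i+s_{ij}\,\mathrm{clip}_{\Gamma'/6}(y_i-z^j_i).$$
These maps have the form required in Lemma A.3. Over all choices, their number is
$$M\le k\,|\mathcal A|\,e^{kN(\Gamma)}.$$
Let $\mathcal S$ be the set that they generate from $G=\mathcal G\cup-\mathcal G$.

**Step 2: approximation by members of $\mathcal S$.** Let $f\in\mathcal C$, and take its normal form from Lemma A.2. By item 3, every $g_v$ is within $\Gamma+2\eta\le\Gamma'$ of some center $z^v\in\mathcal Z$.

Put $y_v=g_v$ at the leaves. At an internal node, put
$$y_v=\sum_jb_jy_j+\sum_ja_jT_jy_j,$$
where the maps $T_j$ are those defined by $\theta_v$ and the centers of the children. The second sum is absent if $\lambda_v=0$.

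Since $\kappa_v=\sum_j|b_j|\kappa_j+\sum_ja_j(\kappa_j+1)$, induction gives $(y_v,\kappa_v)\in\mathcal S$. Induction with Lemma 3.6 also gives
$$\|g_v-y_v\|_\infty\le\Big(\sum_j|b_j|+\lambda_v\Big)\tfrac56\Gamma'=0.85\,\Gamma.$$
At the root, we conclude that
$$\|f-c_0-y\|_\infty\le0.87\,\Gamma\quad\text{for some }|c_0|\le2\text{ and }(y,\kappa)\in\mathcal S\text{ with }\kappa\le K.\tag{5}$$

**Step 3: refining the cover.** Fix $z\in\mathcal Z$. To each $f\in\mathcal C$ with $\|f-z\|_\infty\le\Gamma$, assign the pattern that is

- $+$ where $f_i-z_i\ge0.9\,\Gamma$,
- $-$ where $f_i-z_i\le-0.9\,\Gamma$,
- $*$ elsewhere.

Suppose that these patterns shatter a set $I$ of size $n$. By (5), for every $\xi\in\{\pm1\}^I$ there are $c_0$ and $y$ as in (5) with
$$\xi_i(c_0+y_i-z_i)\ge0.03\,\Gamma\qquad\text{for all }i\in I.$$
Sum over $I$ and take expectations. The maps act coordinatewise, so Lemma A.3 applies to their restrictions to $I$. Using (2), we obtain
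$$0.03\,\Gamma n\le2\sqrt n+\sqrt{Dn}+7(K+1)\sqrt{2n\log(2M+1)}.$$
Here $K\le303k/\gamma$. By (4), $\log(2M+1)\le C(k/\gamma)(D_0+N(\Gamma))$. Hence, for an absolute constant $C_1\ge1$,
$$n\le V:=C_1k^3\gamma^{-5}\big(D_0+N(\Gamma)\big).$$

Take $\Sigma$ from Lemma A.4. If $\sigma\in\Sigma$ agrees with the pattern of $f$, then $\sigma_i(f_i-z_i)\in[-0.9\,\Gamma,\Gamma]$ for all $i$. So $f$ is within $0.95\,\Gamma$ of $z+0.05\,\Gamma\sigma$.

Doing this for every $z\in\mathcal Z$ gives
$$N(0.95\,\Gamma)\le N(\Gamma)+2V\log^2(em/D_0).$$
With $X=em/D_0$ and $A=3C_1k^3\gamma^{-5}$, this implies
$$D_0+N(0.95\,\Gamma)\le(A\log^2X)\big(D_0+N(\Gamma)\big).\tag{6}$$

**Step 4: iteration.** Let $J$ be the least integer with $0.95^J<\gamma$, so that $J\le1+20\log(1/\gamma)$. Applying (6) $J$ times, starting from $\Gamma=1$, gives $m\log2\le D_0(A\log^2X)^J$. Hence $X\le4(A\log^2X)^J$.

Since $\log X\le4JX^{1/(4J)}$, we get $X\le4(16J^2A)^J\sqrt X$. Therefore
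$$X\le16(16J^2A)^{2J}\le(k/\gamma)^{C\log(1/\gamma)}.$$
This proves Proposition 3.1. Theorem 3.2 follows by inserting it into Lemma 2.2 and enlarging $C$. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.4

It suffices to shatter at scale $\gamma=1/\Lambda$ around zero with path norm at most one. We then multiply the output by $B$ and clip it to $[-1,1]$.

We use McShane's extension theorem: a real-valued 1-Lipschitz function on a subset of a metric space extends to a 1-Lipschitz function on the whole space.

**Part 1.** Take a maximal $2\gamma$-separated subset of $[-1,1]^k$ in the norm $\frac1k\|\cdot\|_1$. A ball of radius $2\gamma$ has volume $(4\gamma k)^k/k!\le(4e\gamma)^k$. The subset therefore has at least $(2e\gamma)^{-k}$ points. Every assignment of the values $\pm\gamma$ to these points extends to a unit gate.

**Part 2.** The construction decodes a tensor power of a linear code, one factor at a time. Put $r=\lfloor k/12\rfloor$, $n=6r$ and $q=\lfloor\log_2(d/2)\rfloor$.

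For $e_1,\dots,e_n\in\mathbb F_2^r$, define $E(u)=((-1)^{\langle u,e_j\rangle})_{j\le n}$. We can choose the $e_j$ so that $E(u)$ and $E(u')$ differ in at least $n/4$ positions whenever $u\ne u'$. Indeed, by Hoeffding's inequality, a random choice fails with probability at most $2^re^{-n/8}<1$.

Index $qr^L$ points by tuples $(t,p_1,\dots,p_L)$, where $t\in[q]$ and each $p_l$ is a standard basis vector of $\mathbb F_2^r$. The coordinates of such a point are:

- the values at $t$ of all $2^q\le d/2$ functions $[q]\to\{\pm1\}$;
- the $nL\le d/2$ entries of $E(p_1),\dots,E(p_L)$;
- zeros in the remaining positions.

We claim the following for $0\le l\le L$. For every family $(U_t)_{t\in[q]}$ of $l$-linear forms on $\mathbb F_2^r$, some circuit of fan-in $k$ and path norm at most one takes the values
$$8^{-l}(-1)^{U_t(p_1,\dots,p_l)}$$
on these points. For $l=0$, a single coordinate does this.

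For the inductive step, put $\zeta=8^{-(l-1)}$ and prescribe
$$\phi\big(\zeta E(u),\zeta E(p)\big)=\tfrac\zeta8(-1)^{\langle u,p\rangle}\qquad(u,p\in\mathbb F_2^r).$$
Distinct arguments are at distance at least $\zeta/4$ in the norm $\frac1{2n}\|\cdot\|_1$. So $\phi$ extends to a unit gate with $2n\le k$ inputs.

Define $u$ by $\langle u,\cdot\rangle=U_t(p_1,\dots,p_{l-1},\cdot)$. The $j$th entry of $\zeta E(u)$ is $\zeta(-1)^{U_t(p_1,\dots,p_{l-1},e_j)}$, which is available by the induction hypothesis. The entries of $\zeta E(p_l)$ are scaled coordinates. Applying $\phi$ to these inputs proves the claim.

An $L$-linear form can take arbitrary values on tuples of basis vectors. Hence the $qr^L$ points are shattered at scale $8^{-L}\ge\gamma$. ∎

**Proof of Corollary 3.4.** The lower bound is the average of the two bounds in Theorem 3.3. For the upper bound, take $D=2\log(2d)$ in Proposition 3.1. Since $\Lambda\le k$, we have $(k\Lambda)^{C\log\Lambda}\le k^{2C\log\Lambda}\le e^{2Ck}$. Use the first inequality for the term containing $D$ and the second for the other term. ∎

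### A.6 Proof of Proposition 3.5

We apply Maurey's sampling argument to the normal form of $f/B$, with $\eta=1/\lceil22B/\epsilon\rceil$.

Expanding the linear parts in Lemma A.2 writes each $g_v$ as a convex combination of terms. Each term is, up to sign, either a leaf or a gate $\theta_u$ applied to the functions at the children of $u$. Every term is bounded by $6$.

Define random formulas as follows. Put $\hat g_v^{\,0}=0$. Let $\hat g_v^{\,l}$ be the average of $t$ independent terms drawn from the combination for $g_v$, with each gate input $g_j$ replaced by an independent copy of $\hat g_j^{\,l-1}$.

Let $Q$ be the matrix indexed by the nodes whose rows vanish at the leaves and otherwise satisfy
$$Q_{v,\cdot}=\sum_j|b_j|\,Q_{j,\cdot}+\sum_ja_j\mathbf 1_{\{j\}}.$$
It is substochastic, and $\kappa=Q(\mathbf 1+\kappa)$ by induction. Hence $lQ^l\mathbf 1\le\sum_{i=1}^lQ^i\mathbf 1\le\kappa\le K$ entrywise.

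Fix $x$, and let $e_l(v)=\mathbb E|\hat g_v^{\,l}(x)-g_v(x)|$. We have $e_0\le2$. The variance bound for an average and the Lipschitz condition on the gates give $e_l\le6/\sqrt t+Qe_{l-1}$. Therefore
$$e_l\le6l/\sqrt t+2K/l.$$
For $l=K/\eta$ and $t=l^2/\eta^2$, this is $8\eta$. So some realization of the formula is within $8\eta$ of $g_{\rm root}$ in $L_1(P)$.

Add to this formula the constant $c_0$, rounded to $\eta\mathbb Z$. Then multiply by $B$ and clip to $[-1,1]$. The result is within $11\eta B\le\epsilon/2$ of $f$ in $L_1(P)$.

The size of these formulas is bounded in terms of $k$ and $B/\epsilon$. Their gates lie in $\mathcal A$, and their leaves are signed coordinates or zero. They therefore form an explicit family of $(2d)^{O(1)}$ functions. By Hoeffding's inequality and a union bound, empirical risk minimization over this family with $O(\log(2d/\delta))$ samples loses at most a further $\epsilon/2$, with probability at least $1-\delta$. ∎
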